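# Complete asymptotic expansions for products of random matrices conditioned to stay positive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(g_n)_{n\ge1}$ be i.i.d. invertible $d\times d$ matrices, $d\ge2$, with an exponential moment and zero Lyapunov exponent. Let $\tau$ be the first time at which $a+\log|g_n\cdots g_1x|$ is non-positive. We treat two cases. In the first, the matrices are non-negative, some product of them is positive, $\log^+\|g_1^{-1}\|$ is integrable, and the spectral radius is not multiplicative on the semigroup they generate. In the second, this semigroup is strongly irreducible and proximal. In both cases $\mathbb P(\tau>n)$ has an asymptotic expansion to every order in the powers $n^{-k-1/2}$. We also expand to every order the conditioned local probabilities and, away from the boundary, the conditioned distribution function, which approaches the Rayleigh law at rate $O(n^{-1/2})$. No smoothness is required of the law of $g_1$, which may consist of two atoms.

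## 1. Introduction

For a centred random walk on the line, the probability of staying positive up to time $n$ is known far beyond its first order. Under lattice or smoothness conditions, the Wiener–Hopf factorization yields complete asymptotic expansions; see Borovkov [2] and Denisov–Tarasov–Wachtel [5]. This tool has not been available for the logarithm of the norm of a product of random matrices.

Using instead the method of Denisov–Wachtel [6], Grama–Le Page–Peigné [10] for invertible matrices and Pham [19] for positive matrices obtained the equivalent $c/\sqrt n$ and the Rayleigh limit law. That method rests on a coupling with Brownian motion and gives a relative error $O(n^{-\varepsilon})$ for a small $\varepsilon$; see Grama–Xiao [12, Theorem 2.4]. Conditioned local limit theorems were then proved by Peigné–Pham [18] and Grama–Xiao [12] for positive matrices. For invertible matrices, Grama–Quint–Xiao [11] found the exact term of order $n^{-3/2}$. To our knowledge, all these results stop at the leading term. Here we obtain all the terms. Non-commutativity takes the place of the smoothness condition of the scalar theory.

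Let $d\ge2$, let $\mu$ be a probability measure on $GL_d(\mathbb R)$, and let $\Gamma_\mu$ be the semigroup generated by its support. We consider two settings.

- In the *positive setting*, the matrices have non-negative entries, $|x|=\sum_i|x_i|$, and $\mathbb X$ is the set of non-negative vectors of norm $1$. We use Hennion's distance $\mathbf d(x,y)=\frac{1-m(x,y)m(y,x)}{1+m(x,y)m(y,x)}$, where $m(x,y)=\min\{x_i/y_i:y_i>0\}$.
- In the *projective setting*, $|\cdot|$ is the Euclidean norm and $\mathbb X$ is the projective space. Its points are represented by unit vectors, and $\mathbf d(x,y)=|x\wedge y|$.

In both settings we put
$$g\cdot x=\frac{gx}{|gx|},\qquad \rho(g,x)=\log|gx|,\qquad N(g)=\sup_{x\in\mathbb X}e^{|\rho(g,x)|}.$$
We write $\|g\|$ for the operator norm and $r(g)$ for the spectral radius.

Let $(g_n)_{n\ge1}$ be i.i.d. with law $\mu$. Set $L_0=\mathrm{Id}$, $L_n=g_n\cdots g_1$ and $\rho_n(x)=\log|L_nx|$. Under $\mathbb P_{x,a}$, the pair
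$$X_n=L_n\cdot x,\qquad S_n=a+\rho_n(x)$$
is a Markov chain on $\mathbb X\times\mathbb R$, with transition operator $\widetilde P$. Let $\tau=\min\{n\ge1:S_n\le0\}$ and $\chi(x,a)=\mathbf 1_{\{a>0\}}$. The killed operator is $Qf=\widetilde P(\chi f)$, so that
$$Q^nf(x,a)=\mathbb E_{x,a}[f(X_n,S_n);\tau>n].$$

**HYPOTHESES**

**H1** *There is $\delta_0>0$ such that $\mathbb E\,N(g_1)^{\delta_0}<\infty$.*

**H2** *The upper Lyapunov exponent $\lim_n\frac1n\mathbb E\log\|L_n\|$ is $0$.*

**H3** *One of the following holds.*

- **(P)** *We are in the positive setting. For some $n$, all entries of $L_n$ are positive with positive probability. Moreover $\mathbb E\log^+\|g_1^{-1}\|<\infty$, and $r(gg')\ne r(g)r(g')$ for some $g,g'\in\Gamma_\mu$.*
- **(I)** *We are in the projective setting. The semigroup $\Gamma_\mu$ preserves no finite union of proper non-zero subspaces, and it contains a matrix with a simple dominant eigenvalue.*

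Case (I) is the framework of [10], with no additional assumption. In case (P), the conditions on $g_1^{-1}$ and on the spectral radius are not required in [19]. They serve only to prove Proposition 2.1. An example is the uniform law on $\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\1&1\end{pmatrix}$, both multiplied by the constant which ensures H2.

Under these hypotheses $\sigma^2=\lim_n\frac1n\mathbb E\rho_n(x)^2$ is positive. Our test functions form a class $\mathcal S$, defined in Section 2.3. It contains $\varphi(x)\mathbf 1_I(a)$ for every Lipschitz function $\varphi$ and every bounded interval $I$. We write $a^+=\max(a,0)$, and $O(n^{-\infty})$ means $O(n^{-M})$ for every $M$.

The first statement describes the harmonic function of [10, 19] and the Green function far from the boundary.

**Proposition 1.1.** *Assume H1–H3.*

1. *The limit $V(x,a)=\lim_n\mathbb E_{x,a}[S_n;\tau>n]$ exists and satisfies $QV=V$. There is a Hölder function $\psi_0$ such that $V(x,a)=a+\psi_0(x)+O(a^{-\infty})$ as $a\to+\infty$, uniformly in $x$.*
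2. *For $f\in\mathcal S$, the series $Gf=\sum_{n\ge0}Q^nf$ converges. There is a constant $c(f)$ such that $Gf(x,a)=c(f)+O(a^{-\infty})$ as $a\to+\infty$, uniformly in $x$.*

Our main result is the expansion of the tail of $\tau$.

**Theorem 1.2.** *Assume H1–H3. There are functions $V_k$ on $\mathbb X\times\mathbb R$, with $V_0=\frac{2V}{\sigma\sqrt{2\pi}}$, such that for all $K\ge0$, $n\ge1$, $x\in\mathbb X$ and $a\in\mathbb R$,*
$$\Big|\mathbb P_{x,a}(\tau>n)-\sum_{k<K}\frac{V_k(x,a)}{n^{k+1/2}}\Big|\le C_K\frac{(1+a^+)^{2K+1}}{n^{K+1/2}}.$$
*Moreover $(I-Q)^{k+1}V_k=0$, and $(I-Q)^kV_k$ is a positive multiple of $V$.*

It follows from a local theorem.

**Theorem 1.3.** *Assume H1–H3 and let $f\in\mathcal S$. There are functions $U_k$, with $U_0=\frac{c(f)V}{\sigma\sqrt{2\pi}}$, such that for all $K\ge0$, $n\ge1$, $x\in\mathbb X$ and $a\in\mathbb R$,*
$$\Big|\mathbb E_{x,a}[f(X_n,S_n);\tau>n]-\sum_{k<K}\frac{U_k(x,a)}{n^{k+3/2}}\Big|\le C_{K,f}\frac{(1+a^+)^{2K+1}}{n^{K+3/2}}.$$

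The Rayleigh limit law also has a complete expansion.

**Theorem 1.4.** *Assume H1–H3. There are polynomials $W_k(x,a;\cdot)$ of degree at most $3k$, with $W_0=V_0(x,a)$, such that for every $K\ge1$ and $\eta>0$,*
$$\mathbb P_{x,a}\big(S_n>t\sigma\sqrt n,\ \tau>n\big)=\frac{e^{-t^2/2}}{\sqrt n}\sum_{k<K}\frac{W_k(x,a;t)}{n^{k/2}}+O\big(n^{-(K+1)/2}\big),$$
*uniformly for $x\in\mathbb X$, $a$ in a bounded set and $t\ge n^{-1/2+\eta}$. If $V(x,a)>0$, then*
$$\sup_{t\ge0}\Big|\mathbb P_{x,a}\big(S_n\le t\sigma\sqrt n\mid\tau>n\big)-\big(1-e^{-t^2/2}\big)\Big|\le\frac{C_{x,a}}{\sqrt n}.$$

The condition on the spectral radius cannot be dropped from (P). Take $g_n=e^{\zeta_n}g$, where $g$ is a fixed positive invertible matrix with column sums $1$, and the $\zeta_n$ are i.i.d., centred, non-constant and finitely valued. All the other hypotheses hold. But $S_n$ takes only polynomially many values, so Theorem 1.4 fails for large $K$. If $\zeta_n=\pm1$, then $\mathbb P_{x,a}(\tau=n)$ vanishes for every other large $n$, and Theorem 1.2 fails for $K=2$.

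In Section 2 we approximate the free chain by superpositions of plane waves. We measure regularity by integrated oscillations, as Keller [15] did for interval maps. In Section 3 we solve the Poisson equation on the half line and prove Proposition 1.1.

In Section 4 we prove the three theorems. We expand the resolvent of $Q$ by the boundary layer method of transport theory [1], and recover the coefficients from a Hankel contour as in [9]. Since we have no analytic continuation of the resolvent, we rely instead on the smoothness in time of the killed chain. Polyharmonic coefficients like the $V_k$ occur for independent increments in [4, 5].

In Section 5 we prove the bound at high frequencies on which the rest depends. The role of such bounds in unconditioned Edgeworth expansions is explained in [8]. A stronger bound was obtained by Li [17], from sum-product estimates, for Zariski dense measures on split semisimple groups. Our proof follows the scheme of Dolgopyat [7] and estimates his temporal distance by an elementary coupling.

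The letters $c,C$ denote positive constants whose values may change from line to line.

## 2. Approximation of the free chain

Hypotheses H1–H3 are in force from now on.

### 2.1. Spectral properties of the Fourier operators

We use two known estimates. For $\mu$-almost every $g$ and all $x,y\in\mathbb X$,
$$\mathbf d(g\cdot x,g\cdot y)+|\rho(g,x)-\rho(g,y)|\le CN(g)^4\,\mathbf d(x,y).\tag{2.1}$$
There are $0<\delta<\min(1,\delta_0/8)$ and $\kappa<1$ such that
$$\mathbb E\,\mathbf d(L_n\cdot x,L_n\cdot y)^\delta\le C\kappa^n\,\mathbf d(x,y)^\delta.\tag{2.2}$$
In case (P), see [13, 14] and [19, Section 2]: the Lipschitz constant of $g$ for $\mathbf d$ is at most $1$, and is less than $1$ when $g$ is positive. In this case also $|x-y|\le2\mathbf d(x,y)$. In case (I), (2.1) is elementary and (2.2) is due to Le Page [16]; see [3, Proposition V.2.3].

Put
$$D_k(x,y)=\sum_{n\ge k}\Big(\mathbf d(L_n\cdot x,L_n\cdot y)+|\rho(g_{n+1},L_n\cdot x)-\rho(g_{n+1},L_n\cdot y)|\Big).$$
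Since $u\mapsto u^\delta$ is subadditive, (2.1) and (2.2) give
$$\mathbb E\,D_k(x,y)^\delta\le C\kappa^k\,\mathbf d(x,y)^\delta.\tag{2.3}$$

Let $\mathcal B$ be the space of $\delta$-Hölder functions on $\mathbb X$. We write $[\varphi]$ for the Hölder constant and $\|\varphi\|=|\varphi|_\infty+[\varphi]$. For $|\operatorname{Re}z|$ small, the operators
$$P_z\varphi(x)=\mathbb E\big[e^{z\rho(g_1,x)}\varphi(g_1\cdot x)\big]$$
form an analytic family on $\mathcal B$. By (2.3), for real $t$,
$$[P_{it}^n\varphi]\le C_1|t|^\delta|\varphi|_\infty+C_1\kappa^n[\varphi].\tag{2.4}$$
In particular, if $\nu$ is the stationary law of $(X_n)$, then $\|P_0^n\varphi-\nu(\varphi)\|\le C\kappa^n[\varphi]$.

Perturbation theory (see [3, Chapter V]) now gives, for small $z$ and after increasing $\kappa$,
$$P_z^n\varphi=\lambda(z)^n\nu_z(\varphi)h_z+\mathcal R_z^n\varphi,\qquad\|\mathcal R_z^n\|\le C\kappa^n.\tag{2.5}$$
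All terms are analytic in $z$. We have $P_zh_z=\lambda(z)h_z$, $\nu(h_z)=1$, $h_0=1$, $\nu_0=\nu$ and $\mathcal R_01=0$. By H2,
$$\log\lambda(z)=\sigma^2z^2/2+O(z^3).$$

The following bound is proved in Section 5.

**Proposition 2.1.** *For all $t_1,K>0$, we have $\sup_{t_1\le|t|\le n^K}\|P_{it}^n\|=O(n^{-\infty})$.*

Let $\psi=\partial_zh_z|_{z=0}$ and $\ell(x,a)=a+\psi(x)$. Differentiating the eigenvalue equation gives $\widetilde P\ell=\ell$. Thus $\ell(X_n,S_n)$ is a martingale, and $\sigma^2$ is the variance of its increments when $X_0$ has law $\nu$. If $\sigma$ were zero, we would have $P_{it}^ne^{it\psi}=e^{it\psi}$ $\nu$-almost everywhere, contrary to Proposition 2.1. Hence $\sigma>0$.

We fix $t_0>0$ so small that, on the disc $|z|\le3t_0$:

- (2.5) holds and $|h_z-1|_\infty\le1/2$;
- $|\log\lambda|\le1$, and $\log\lambda$ is the square of an injective analytic function;
- for real $u,t$,
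$$|\lambda(u+it)|\le e^{Cu^2-ct^2}.\tag{2.6}$$

### 2.2. Rough estimates on the trajectories

**Lemma 2.2.** *The following hold uniformly in $x\in\mathbb X$, $a\in\mathbb R$, $b\ge1$ and $k\ge1$.*

1. $\mathbb P\big(\max_{j\le k}|\rho_j(x)|\ge b\big)\le Ce^{-cb/\sqrt k}$.
2. $\mathbb P_{x,a}(0<S_j\le b\text{ for }1\le j\le k)\le Ce^{-ck/b^2}$, *and* $\mathbb E_{x,a}\#\{1\le j<\tau:S_j\le b\}\le Cb^2$.
3. $\mathbb P_{x,a}(\tau>k)\le C(1+|a|)k^{-1/4}$.

**Proof.** (1) Apply the maximal inequality to the positive martingale $\lambda(u)^{-j}e^{u\rho_j(x)}h_u(X_j)$, with $u=\pm t_0/\sqrt k$.

(2) By (2.5), the central limit theorem for $\rho_j(x)$ holds uniformly in $x$. So from any point of $\mathbb X\times(0,b]$, the chain is killed within $Cb^2$ steps with probability at least $1/3$. Both bounds follow from the strong Markov property.

(3) Let $b=k^{1/3}$. Let $\vartheta$ be the minimum of $k$ and the first $j\ge1$ with $S_j\notin(0,b]$. Optional stopping gives $\mathbb E_{x,a}S_\vartheta\le a+C$. Also $S_\vartheta\ge-|a|-\max_{j\le k}\log N(g_j)$. By H1,
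$$b\,\mathbb P_{x,a}(S_\vartheta>b)\le C(1+|a|+\log k).$$
We conclude with (2). $\square$

### 2.3. Approximation by plane waves

We equip $\mathbb X\times\mathbb R$ with the distance $\operatorname{dist}((x,a),(y,b))=\mathbf d(x,y)+|a-b|$, and with the $\widetilde P$-invariant measure $\mathfrak m=\nu\otimes da$. For $0<\varepsilon\le1$, let $\operatorname{osc}_\varepsilon f(\xi)$ be the diameter of the image under $f$ of the open ball with centre $\xi$ and radius $\varepsilon$. This function of $\xi$ is lower semicontinuous. For $1\le R\le\infty$, put
$$I_R(f,\varepsilon)=\int_{|a|\le R}\operatorname{osc}_\varepsilon f\,d\mathfrak m.$$

A function is *rapidly decreasing* if it is bounded and is $O(|a|^{-\infty})$ uniformly in $x$. The class $\mathcal S$ consists of the rapidly decreasing Borel functions $f$ such that $I_\infty(f,\varepsilon)\le C\varepsilon^\alpha$ for some $C,\alpha>0$, which may depend on $f$.

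We call $f$ *tame* if, for some $C,\alpha>0$, we have $I_R(f,\varepsilon)\le CR^C\varepsilon^\alpha$ for all finite $R$ and all $\varepsilon$. A tame rapidly decreasing function belongs to $\mathcal S$. Indeed $I_\infty\le I_R+C/R$, and we may take for $R$ a small power of $1/\varepsilon$.

**Lemma 2.3.**

1. *Suppose that $|f|\le C_0$ and $I_\infty(f,\varepsilon)\le C_0\varepsilon^\alpha$. Then $I_R(Q^kf,\varepsilon)\le C(k+R)\varepsilon^{\alpha'}$ for all $k\ge0$, where $C,\alpha'>0$ depend only on $C_0$, $\alpha$ and $\mu$. In particular $Q\mathcal S\subset\mathcal S$.*
2. *If $f(x,a)=a^j\varphi(x)$ with $\varphi\in\mathcal B$, then $\chi f$ and $Qf$ are tame.*

**Proof.** We may assume $\varepsilon\le1/4$. Run the chain from two points $\xi,\xi'$ at distance less than $\varepsilon$, using the same matrices. By (2.3), outside an event of probability $C\varepsilon^{\delta/2}$, the two trajectories stay at distance less than $2\sqrt\varepsilon$ for ever. They are then killed at the same time, unless the first one visits $\{|a|\le2\sqrt\varepsilon\}$.

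(1) It follows that
$$\operatorname{osc}_\varepsilon Q^kf(\xi)\le2\widetilde P^k(\operatorname{osc}_{2\sqrt\varepsilon}f)(\xi)+C\sum_{i=1}^k\mathbb P_\xi(|S_i|\le2\sqrt\varepsilon)+C\varepsilon^{\delta/2}.$$
We integrate over $|a|\le R$ and use the invariance of $\mathfrak m$ for the first two terms. For the last assertion, H1 shows that $Q$ preserves rapid decrease.

(2) The claim is clear for $\chi f$. For $Qf$, the same comparison and the Cauchy–Schwarz inequality give, when $|a|\le R$,
$$\operatorname{osc}_\varepsilon Qf(\xi)\le CR^j\big(\varepsilon^{\delta/2}+\mathbb P_\xi(|S_1|\le2\sqrt\varepsilon)\big)^{1/2}.$$
Therefore $I_R(Qf,\varepsilon)\le CR^{j+1}\varepsilon^{\delta/4}$. $\square$

We fix a real random variable $Y$, independent of the matrices, whose density is a Schwartz function and whose characteristic function vanishes outside $[-1,1]$.

**Lemma 2.4.** *Let $0<\alpha\le1$ and $K,M>0$. There is $C$ with the following property. Suppose that $2\le n\le R\le n^K$, that $|f|\le1$, and that $I_{3R}(f,\varepsilon)\le n^K\varepsilon^\alpha$ for all $\varepsilon$. Then there is a function $\theta$, with $|\theta|\le Cn^C$, such that for $n\le k\le2n$, $x\in\mathbb X$ and $|a|\le R$,*
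$$\Big|\widetilde P^kf(x,a)-\int_{-t_0}^{t_0}\lambda(it)^ke^{ita}h_{it}(x)\theta(t)\,dt\Big|\le Cn^{-M}.$$

**Proof.** We may assume that $f$ is real. By Lemma 2.2(1), we may replace it by $f\mathbf 1_{\{|a|\le2R\}}$. Then $I_\infty(f,\varepsilon)\le n^K\varepsilon^\alpha+8\varepsilon$. Take $\varepsilon=n^{-(K+M)/\alpha}$ and $T=n^M/\varepsilon$, and put
$$f^+(\xi)=\sup_{\xi'}\Big(f(\xi')-\tfrac2\varepsilon\operatorname{dist}(\xi,\xi')\Big),\qquad f^-(\xi)=\inf_{\xi'}\Big(f(\xi')+\tfrac2\varepsilon\operatorname{dist}(\xi,\xi')\Big).$$
These functions are $(2/\varepsilon)$-Lipschitz and vanish for $|a|>3R$. They satisfy $f^-\le f\le f^+$ and $f^+-f^-\le\operatorname{osc}_\varepsilon f$.

Let $F$ be either $f^+$ or $f^+-f^-$, and let $\widehat F_t(x)=\int e^{-itb}F(x,b)\,db$. Then $\|\widehat F_t\|\le CR/\varepsilon$. Adding $Y/T$ to $S_k$ changes $\mathbb E_{x,a}F(X_k,S_k)$ by $O(n^{-M})$. Fourier inversion and Proposition 2.1 therefore give
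$$\widetilde P^kF(x,a)=\frac1{2\pi}\int_{-t_0}^{t_0}e^{ita}P_{it}^k\widehat F_t(x)\,\mathbb E[e^{itY/T}]\,dt+O(n^{-M}).$$

For $F=f^+$, (2.5) puts this in the required form, with $\theta(t)=\frac1{2\pi}\nu_{it}(\widehat F_t)\,\mathbb E[e^{itY/T}]$. For $F=f^+-f^-\ge0$, we have
$$|P_{it}^k\widehat F_t|\le P_0^k\widehat F_0=\int F\,d\mathfrak m+O(\kappa^kR/\varepsilon)=O(n^{-M}).$$
Since $0\le f^+-f\le f^+-f^-$, the lemma follows. $\square$

## 3. On the Poisson equation in the half line and the proof of Proposition 1.1

### 3.1. On the Green operator

**Proposition 3.1.** *For $f\in\mathcal S$, the function $Gf$ is bounded and $(I-Q)Gf=f$. There is a constant $c(f)$ such that $Gf-c(f)\chi\in\mathcal S$.*

**Proof.** **(1)** By Lemma 2.2(2) and the rapid decrease of $f$, the function $\sum_kQ^k|f|$ is bounded. So $u=Gf$ is bounded and $u=f+Qu$. In particular $u=O(|a|^{-\infty})$ as $a\to-\infty$.

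Write $u=\sum_{j<k}Q^jf+Q^ku$. Lemmas 2.3(1) and 2.2(3) give
$$I_R(u,\varepsilon)\le Ck(k+R)\varepsilon^{\alpha'}+CR^2k^{-1/4}.$$
The choice $k=\lceil\varepsilon^{-\alpha'/4}\rceil$ shows that $u$ is tame. It remains to prove that $u=c(f)+O(a^{-\infty})$ as $a\to+\infty$, for some constant $c(f)$.

**(2)** The bounded function $u-\widetilde Pu=f-\widetilde P((1-\chi)u)$ is $O(a^{-\infty})$ as $a\to+\infty$. By Lemma 2.2(1), we get $u=\widetilde P^ku+O(n^{-\infty})$ for $a\ge n$ and $k\le2n$.

Fix $M$ and apply Lemma 2.4 to a multiple of $u$, with $R=5n$. For $a\in[n,5n]$ and $k\in\{n,n+1\}$,
$$u(x,a)=\int_{-t_0}^{t_0}\lambda(it)^ke^{ita}h_{it}(x)\theta(t)\,dt+O(n^{-M}).\tag{3.1}$$
Subtract these two relations and integrate against $\nu$. We find that
$$q(a)=\int_{-t_0}^{t_0}(1-\lambda(it))\lambda(it)^ne^{ita}\theta(t)\,dt$$
is $O(n^{-M})$ on $[n,5n]$. It is $O(n^C)$ on the whole line.

Let $F$ be analytic and bounded on $|z|<3t_0$, with $F(0)=F'(0)=0$. Since $\sigma>0$, the function $F(it)/(1-\lambda(it))$ is smooth on $[-2t_0,2t_0]$. On $[-t_0,t_0]$ it is therefore the Fourier transform of a Schwartz kernel, whose seminorms are controlled by $\sup|F|$. Convolving $q$ with this kernel yields
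$$\int_{-t_0}^{t_0}F(it)\lambda(it)^ne^{ita}\theta(t)\,dt=O(n^{-M}),\qquad a\in[2n,4n].\tag{3.2}$$

**(3)** We apply (3.2) to
$$F(z)=(e^z-1)^2\qquad\text{and}\qquad F(z)=e^{bz}h_z(x)-1-(b+\psi(x))(e^z-1),$$
where $x\in\mathbb X$ and $b\in[0,1]$. Put $\bar u(a)=\int u(x,a)\,\nu(dx)$. Since $M$ is arbitrary, (3.1) gives, uniformly in $x$ and $b$,
$$\bar u(a+2)-2\bar u(a+1)+\bar u(a)=O(a^{-\infty}),$$
$$u(x,a+b)-\bar u(a)-(b+\psi(x))\big(\bar u(a+1)-\bar u(a)\big)=O(a^{-\infty}).$$

By the first relation, $\bar u(j+1)-\bar u(j)$ converges along the integers at rate $O(j^{-\infty})$. Its limit is $0$ because $\bar u$ is bounded. Hence $\bar u(j)=c(f)+O(j^{-\infty})$ for some constant $c(f)$. The second relation completes the proof. $\square$

### 3.2. On the truncated plane waves

For small $w$, let $z(w)=\frac{\sqrt2}\sigma w+O(w^2)$ be the analytic solution of $\log\lambda(z)=w^2$. Put
$$e_w(x,a)=e^{z(w)a}h_{z(w)}(x),\qquad\text{so that}\quad\widetilde Pe_w=e^{w^2}e_w.$$
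The truncated function $\chi e_w$ solves the corresponding equation for $Q$ up to the defect
$$\beta_w=(I-e^{-w^2}Q)(\chi e_w)=e^{-w^2}\Big(\chi\widetilde P\big((1-\chi)e_w\big)-(1-\chi)\widetilde P(\chi e_w)\Big).\tag{3.3}$$

**Lemma 3.2.** *For small $w$, we have $\beta_w=\sum_{j\ge0}b_jw^j$ in the uniform norm, with $b_j\in\mathcal S$. Moreover*
$$b_0=(I-Q)\chi,\qquad b_1=\tfrac{\sqrt2}\sigma(I-Q)(\chi\ell).$$

**Proof.** Only steps which cross the origin contribute to the last expression in (3.3). For such a step, both $|a|$ and $|S_1|$ are at most $\log N(g_1)$. So H1 gives $|\beta_w(x,a)|\le Ce^{-c|a|}$ on a small disc.

By Cauchy's estimates, the Taylor series converges uniformly on a smaller disc, and each $b_j$ is rapidly decreasing. By the first expression in (3.3) and Lemma 2.3(2), each $b_j$ is tame. The formulas follow from $e_w=1+\frac{\sqrt2}\sigma w\ell+O(w^2)$. $\square$

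### 3.3. Proof of Proposition 1.1

Assertion 2 is contained in Proposition 3.1. For assertion 1, a telescoping sum gives
$$\mathbb E_{x,a}[S_n+\psi(X_n);\tau>n]=Q^n(\chi\ell)=\chi\ell-\frac\sigma{\sqrt2}\sum_{k<n}Q^kb_1,\qquad n\ge1.$$
Since $\psi$ is bounded and $\mathbb P_{x,a}(\tau>n)\to0$, the limit $V$ exists and
$$V=\chi\ell-\frac\sigma{\sqrt2}Gb_1.\tag{3.4}$$
Proposition 3.1 gives $QV=V$ and the stated behaviour, with $\psi_0=\psi-\frac\sigma{\sqrt2}c(b_1)$. $\square$

In the same way $Gb_0=\chi$, so $c(b_0)=1$.

## 4. Boundary layer argument and proof of Theorems 1.2, 1.3 and 1.4

Fix a small $w_0>0$ and let
$$\Sigma=\{w:0<|w|\le w_0,\ |\arg w|\le3\pi/8\}.$$
On $\Sigma$ we have $\operatorname{Re}z(w)\ge c|w|$ and $\operatorname{Re}z(-w)\le-c|w|$. In particular $\chi e_{-w}$ is uniformly bounded for $w\in\Sigma$.

For $\operatorname{Re}p>0$, let $G_p=\sum_{k\ge0}e^{-kp}Q^k$. Square roots are principal. We first expand $G_p$ in powers of $\sqrt p$.

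**Lemma 4.1.** *Let $f_w=\sum_jf^{(j)}w^j$ be analytic near $0$ for the uniform norm, with all $f^{(j)}\in\mathcal S$. There are $c_j\in\mathbb C$ and $v_j\in\mathcal S$ such that the functions*
$$u_w^J=\sum_{j<J}w^j\big(c_j\chi e_{-w}+v_j\big)$$
*satisfy, for small $p$ with $\operatorname{Re}p>0$ and $w=\sqrt p$,*
$$|G_pf_w-u_w^J|_\infty\le C_J|w|^J/\operatorname{Re}p.\tag{4.1}$$
*For $J\ge2$, at each point of $\mathbb X\times\mathbb R$,*
$$u_w^J=Gf^{(0)}+w\Big(Gf^{(1)}-\tfrac{\sqrt2}\sigma c(f^{(0)})V\Big)+O(w^2).\tag{4.2}$$

**Proof.** We have
$$(I-e^{-w^2}Q)u_w^J=\sum_{j<J}w^j\big(c_j\beta_{-w}+v_j-e^{-w^2}Qv_j\big).$$
The right side is analytic in $w$ for the uniform norm. For $j<J$, its coefficient of order $j$ has the form $(I-Q)(c_j\chi+v_j)+d_j$, where $d_j$ depends only on the $c_i,v_i$ with $i<j$. By Lemmas 2.3 and 3.2, $d_j\in\mathcal S$.

Proposition 3.1 allows us to define $c_j$ and $v_j$ recursively by
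$$c_j\chi+v_j=G(f^{(j)}-d_j).$$
Then $(I-e^{-w^2}Q)u_w^J=f_w+O(|w|^J)$ uniformly. On bounded functions, $G_p$ is the inverse of $I-e^{-p}Q$ and has norm at most $C/\operatorname{Re}p$. This gives (4.1). Finally $d_0=0$ and $d_1=-c_0b_1$, so (4.2) follows from (3.4). $\square$

Estimate (4.1) is useful only near $p=0$. The next two lemmas show that this is enough. Their proofs are given in Sections 4.3 and 4.4.

**Lemma 4.2.** *Let $f\in\mathcal S$ and $M>0$. For every sufficiently large integer $m$,*
$$|Q^n(Q-I)^mf|_\infty=O(n^{-M}).$$
*The same holds for $f=\mathbf 1_{\{a>b\}}$, uniformly in $0\le b\le n/2$.*

Let $\mathcal C$ be the broken line from $w_0^2e^{-3\pi i/4}$ through $0$ to $w_0^2e^{3\pi i/4}$. We write $\Delta q_k=q_{k+1}-q_k$.

**Lemma 4.3.** *Fix $M\ge1$, an integer $m\ge2M+2$ and $C_0>0$. Let $n$ be large, let $(q_k)_{k\ge0}$ be a sequence, and let $\Phi$ be analytic in a neighbourhood of $\Sigma$. Assume that:*

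1. *$|q_k|\le C_0$ for all $k$, and $|\Phi(w)|\le C_0/|w|$ on $\Sigma$;*
2. *$|\Delta^mq_k|\le C_0n^{-M-1}$ for $n/2\le k\le n$;*
3. *$\big|\sum_ke^{-kp}q_k-\Phi(\sqrt p)\big|\le C_0n^{-M}$ when $\operatorname{Re}p=1/n$ and $|\operatorname{Im}p|\le n^{-1/(3m)}$.*

*Then, with a constant depending only on $M$, $m$, $C_0$ and $w_0$,*
$$q_n=\frac1{2\pi i}\int_{\mathcal C}e^{np}\Phi(\sqrt p)\,dp+O(n^{-M}).$$

### 4.1. Proof of Theorems 1.3 and 1.2

**(1)** Let $f\in\mathcal S$ and $M=K+2$. Choose $m\ge2M+2$ as in Lemma 4.2 for the exponent $M+1$. Apply Lemma 4.1 with $f_w=f$, and put
$$q_k=Q^kf(x,a),\qquad\Phi(w)=u_w^J(x,a).$$
In the range of condition 3 of Lemma 4.3, the error in (4.1) is $O(n^{1-J/(6m)})$. So for large $J$, Lemma 4.3 applies uniformly in $(x,a)$.

On $\Sigma$, the $j$-th derivative of $\Phi$ is $O((1+a^+)^j)$. Hence, on $\Sigma$,
$$\Phi(w)=\sum_{j\le2K}A_j(x,a)w^j+O\big((1+a^+)^{2K+1}|w|^{2K+1}\big).$$
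Here $A_j=O((1+a^+)^j)$, and $A_j$ does not depend on $J>j$. The remainder contributes $O((1+a^+)^{2K+1}n^{-K-3/2})$ to the integral.

Hankel's formula gives
$$\frac1{2\pi i}\int_{\mathcal C}e^{np}p^{j/2}\,dp=\frac{n^{-j/2-1}}{\Gamma(-j/2)}+O(e^{-cn}),$$
and the main term vanishes for even $j$. This proves Theorem 1.3, with $U_k=A_{2k+1}/\Gamma(-k-\frac12)$. Small values of $n$ are covered by enlarging the constant. The value of $U_0$ follows from (4.2) and $\Gamma(-\frac12)=-2\sqrt\pi$.

**(2)** For $n\ge1$ we have
$$\mathbb P_{x,a}(\tau>n)=Q^n\chi=\sum_{k\ge n}Q^kb_0.$$
Apply Theorem 1.3 to $b_0$ and sum with the Euler–Maclaurin formula. Since $c(b_0)=1$, we obtain the expansion of Theorem 1.2, with the stated $V_0$.

The remainders are polynomially bounded in $a$, so we may apply $Q$ to this expansion. Comparing with the expansion at time $n+1$, we get
$$QV_k=\sum_{j\le k}\binom{-j-1/2}{k-j}V_j.$$
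Thus, for $k\ge1$, $(I-Q)V_k$ equals $(k-\frac12)V_{k-1}$ plus a linear combination of $V_0,\dots,V_{k-2}$. The last assertion follows by induction. $\square$

### 4.2. Proof of Theorem 1.4

We need the free resolvent at large distances. The following lemma is proved in Section 4.5.

**Lemma 4.4.** *There is a function $B$, analytic near $0$ and with $B(0)=1/2$, such that for all $\eta,\eta'>0$,*
$$\sum_{k\ge0}e^{-kp}\,\mathbb P(\rho_k(x)>y)=\frac{B(w)}{w^2}e^{-z(w)y}h_{z(w)}(x)+O(n^{-\infty}),\qquad w=\sqrt p,$$
*uniformly for $x\in\mathbb X$, $y\ge n^\eta$, $\operatorname{Re}p=1/n$ and $|\operatorname{Im}p|\le n^{-\eta'}$.*

**(1)** Put $b=t\sigma\sqrt n$. If $b>n/4$, the probability in Theorem 1.4 is $O(n^{-\infty})$ by Lemma 2.2(1). So is $e^{-t^2/2}$ times any polynomial in $t$. We may thus assume $\sigma n^\eta\le b\le n/4$.

Let $f=\mathbf 1_{\{a>b\}}$, $q_k=Q^kf(x,a)$ and $H=\sum_ke^{-kp}\widetilde P^kf$. The strong Markov property at time $\tau$ gives
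$$\sum_ke^{-kp}q_k=H(x,a)-\mathbb E_{x,a}\big[e^{-p\tau}H(X_\tau,S_\tau)\big].$$
For $p$ as in Lemma 4.4, that lemma applies to both terms. The right side therefore equals
$$\frac{B(w)}{w^2}e^{-z(w)b}\Big(e_w(x,a)-\mathbb E_{x,a}\big[e^{-p\tau}e_w(X_\tau,S_\tau)\big]\Big)+O(n^{-\infty}).$$

The last expectation is $G_p\tilde f(x,a)$, where $\tilde f=e^{-p}\widetilde P((1-\chi)e_w)$. By (3.3), $\tilde f=\beta_w+(1-\chi)e_w$. Since $Q((1-\chi)e_w)=0$, the expression in parentheses is $(\chi e_w-G_p\beta_w)(x,a)$.

Apply Lemma 4.1 with $f_w=\beta_w$. By (4.2), (3.4) and $Gb_0=\chi$,
$$\chi e_w-u_w^J=\tfrac{2\sqrt2}\sigma wV+O(w^2).$$
Hence
$$A(w)=B(w)\,w^{-1}\,(\chi e_w-u_w^J)(x,a)$$
is analytic near $0$, and $A(0)=\frac{\sqrt2}\sigma V(x,a)$. It is bounded on a fixed disc, uniformly in $x$ and bounded $a$. Its Taylor coefficients of order less than $J-1$ do not depend on $J$.

Take $M=K+1$, then $m$ from Lemma 4.2, and then $J$ large. Lemma 4.3 applies with $\Phi(w)=w^{-1}A(w)e^{-z(w)b}$. After the substitution $p=\zeta/n$, it gives
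$$q_n=\frac1{\sqrt n}\,\frac1{2\pi i}\int_{n\mathcal C}e^\zeta\,\Psi(n^{-1/2})\frac{d\zeta}{\sqrt\zeta}+O(n^{-M}),\tag{4.3}$$
where
$$\Psi(s)=A(s\sqrt\zeta)\exp\big(-t\sigma\sqrt\zeta\,z_1(s\sqrt\zeta)\big),\qquad z_1(w)=z(w)/w.$$

**(2)** For $0\le s\le n^{-1/2}$, the exponent in $\Psi$ has real part at most $-ct|\zeta|^{1/2}$. Therefore, uniformly in $t\ge0$,
$$|\Psi^{(K)}(s)|\le C|\zeta|^{K/2}\big(1+t|\zeta|^{1/2}\big)^Ke^{-ct|\zeta|^{1/2}}\le C|\zeta|^{K/2}.$$
So replacing $\Psi$ in (4.3) by its Taylor polynomial of degree $K-1$ costs $O(n^{-(K+1)/2})$.

The coefficient of $s^k$ is $\zeta^{k/2}e^{-t\sqrt{2\zeta}}$ times a polynomial of degree at most $k$ in $t\sqrt\zeta$. We extend the contour to infinity, at an exponentially small cost, and use the classical inverse Laplace transform
$$\frac1{2\pi i}\int e^{\zeta-t\sqrt{2\zeta}}\zeta^{(j-1)/2}\,d\zeta=\frac1{\sqrt\pi}\Big(-\frac1{\sqrt2}\frac d{dt}\Big)^je^{-t^2/2}.$$
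This gives the expansion, with $\deg W_k\le3k$ and $W_0=A(0)/\sqrt\pi=V_0$.

**(3)** Suppose $V(x,a)>0$. Take $K=1$ and $\eta=1/4$, and divide by $\mathbb P_{x,a}(\tau>n)=V_0n^{-1/2}+O(n^{-3/2})$. This proves the last assertion for $t\ge n^{-1/4}$. At $t=n^{-1/4}$ both distribution functions are then $O(n^{-1/2})$, and monotonicity covers smaller $t$. $\square$

### 4.3. Proof of Lemma 4.2

As in [6], we wait until the chain is far from the boundary. The differences in time can then be taken along a free part of the trajectory.

Let $l=\lfloor n^{1/3}\rfloor$ and $\vartheta=\min\{j\ge1:S_j>l\}$. By Lemma 2.2(2), $\mathbb P_{x,a}(\min(\vartheta,\tau)>n/2)=O(n^{-\infty})$. Thus, for $0\le i\le m$,
$$Q^{n+i}f(x,a)=\mathbb E_{x,a}\big[Q^{l+i}Q^{n-l-\vartheta}f(X_\vartheta,S_\vartheta);\ \vartheta\le n/2,\ \vartheta<\tau\big]+O(n^{-\infty}).$$
Since $S_\vartheta>l$, Lemma 2.2(1) allows us to replace $Q^{l+i}$ by $\widetilde P^{l+i}$. It is therefore enough to prove that
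$$\widetilde P^l(\widetilde P-I)^mQ^kf(x,a)=O(n^{-M})\tag{4.4}$$
uniformly for $k\le n$, $x\in\mathbb X$ and $a>0$.

Suppose first that $a>n$. By Lemma 2.2(1), all the terms $\widetilde P^{l+i}Q^kf(x,a)$ are $O(n^{-\infty})$ when $f\in\mathcal S$. They are all $1+O(n^{-\infty})$ when $f=\mathbf 1_{\{a>b\}}$. In both cases (4.4) holds.

Suppose now that $a\le n$. By Lemma 2.3(1), we may apply Lemma 2.4 to a fixed multiple of $Q^kf$, with $l$ in place of $n$, with $R=n$, and with the exponent $3M$. By (2.6), the left side of (4.4) is at most
$$Cl^C\int_{-t_0}^{t_0}|\lambda(it)|^l\,|1-\lambda(it)|^m\,dt+C2^ml^{-3M}\le C_m\big(l^{C-m}+l^{-3M}\big).$$
The exponent $C$ does not depend on $m$, so any $m\ge C+3M$ will do. $\square$

### 4.4. Proof of Lemma 4.3

Let $l=\lfloor n^{1/m}\rfloor$, $s=e^{-p}$ and $\widehat q(p)=\sum_kq_ks^k$. Put
$$\Omega(p)=1-\Big(1-\Big(\frac{1+s}2\Big)^l\Big)^m.$$
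Then $1-\Omega$ is the product of $(1-s)^m$ and a polynomial in $s$ of degree $m(l-1)$. This polynomial has non-negative coefficients, with sum $(l/2)^m\le n$. By condition 2, the coefficient of $s^n$ in $(1-\Omega)\widehat q$ is $O(n^{-M})$. Hence
$$q_n=\frac1{2\pi i}\int_{1/n-i\pi}^{1/n+i\pi}e^{np}\,\Omega(p)\,\widehat q(p)\,dp+O(n^{-M}).$$

For $|\operatorname{Re}p|\le n^{-1/2}$ and $|\operatorname{Im}p|\le\pi$, we have $|\Omega(p)|\le Ce^{-cl(\operatorname{Im}p)^2}$. Put $y_n=n^{-1/(3m)}$, so that $ly_n^2\sim n^{1/(3m)}$. As $|\widehat q|\le Cn$ on the path, we may restrict the integral to $|\operatorname{Im}p|\le y_n$. By condition 3, we may then replace $\widehat q(p)$ by $\Phi(\sqrt p)$.

We now deform the path within $|\arg p|\le3\pi/4$. From each endpoint $1/n\pm iy_n$, go horizontally to $-n^{-1/2}\pm iy_n$, then vertically to $n^{-1/2}(-1\pm i)$, and then straight to $0$. The bound $|\Phi(\sqrt p)|\le C_0|p|^{-1/2}$ justifies passing through $0$.

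On the horizontal pieces $\Omega=O(n^{-\infty})$. On the vertical pieces $|e^{np}|=e^{-\sqrt n}$. On the last two pieces,
$$|1-\Omega(p)|\le(Cl|p|)^m\le Cn^{1-m/2}\le Cn^{-M}.$$
Extending these two pieces to $\mathcal C$ costs $O(e^{-\sqrt n})$. $\square$

### 4.5. Proof of Lemma 4.4

Let $\gamma$ be the segment from $-it_0$ to $it_0$, with a small indentation passing to the right of $0$. We claim that, uniformly in $x\in\mathbb X$ and $y\in\mathbb R$,
$$\mathbb P(\rho_k(x)>y)=H_k(y)+O(k^{-\infty}),\qquad H_k(y)=\frac1{2\pi i}\int_\gamma\lambda(z)^k\nu_z(1)h_z(x)e^{-zy}\frac{dz}z.\tag{4.5}$$

Fix $M$ and let $T=k^{2M}$. The inversion formula reads
$$\mathbb P(\rho_k(x)+Y/T>y)=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-T}^Te^{-ity}P_{it}^k1(x)\,\mathbb E[e^{itY/T}]\frac{dt}{it}.$$
By Proposition 2.1, the range $|t|>t_0$ contributes $O(k^{-\infty})$. For $|t|\le t_0$ we use (2.5). Here $\mathbb E[e^{itY/T}]=1+O(|t|/T)$, and $\mathcal R_{it}^k1=O(|t|\kappa^k)$ by the Schwarz lemma. So the left side is $H_k(y)+O(1/T)$. Since $|H_k'|\le C$ and $\mathbb P(|Y|>\sqrt T)\le C/\sqrt T$, removing $Y/T$ costs $O(k^{-M})$. This proves (4.5).

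Let $l=\lfloor n^\eta\rfloor\le y$. By Lemma 2.2(1), the terms with $k<l$ contribute $O(n^{-\infty})$ to the series of the lemma. Take the indentation so small that $|\lambda|<e^{1/n}$ on the half disc which it bounds. Summing (4.5) over $k\ge l$, we find that the series equals
$$\frac1{2\pi i}\int_\gamma\frac{(e^{-p}\lambda(z))^l}{1-e^{-p}\lambda(z)}\,\nu_z(1)h_z(x)e^{-zy}\frac{dz}z+O(n^{-\infty}).$$

Move $\gamma$ to the other three sides of the rectangle $0\le\operatorname{Re}z\le u$, $|\operatorname{Im}z|\le t_0$, where $u>0$ is small and fixed. On these sides the denominator is bounded away from $0$ for large $n$. By (2.6) and $y\ge l$, the integrand there is $O(e^{-cl})$.

The zeros of $1-e^{-p}\lambda(z)$ are $z(w)$ and $z(-w)$, and only the first is crossed. Its contribution is the announced term, with
$$B(w)=w^2\,\frac{\lambda(z)\nu_z(1)}{z\lambda'(z)}\Big|_{z=z(w)}.$$
This function is analytic near $0$. Since $z\lambda'(z)\sim\sigma^2z^2\sim2w^2$, we have $B(0)=1/2$. $\square$

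## 5. On the high frequencies and the proof of Proposition 2.1

Write $\omega=(g_n)_{n\ge1}$. By (2.3), the limit
$$Z(\omega;y,y')=\lim_n\big(\rho_n(y)-\rho_n(y')\big)$$
exists almost surely. It differs from the $n$-th term by at most $D_n(y,y')$.

Let $y,y'$ be independent with law $\nu$, and put
$$\Theta(t)=\sup\ \mathbb E\Big|e^{itZ(\omega;y,y')}-e^{itZ(\omega';y,y')}\Big|.$$
The supremum is over all pairs $(\omega,\omega')$ which are independent of $(y,y')$ and whose two marginals are $\mu^{\otimes\mathbb N}$. The freedom to choose this coupling according to $t$ is what gives the following bound.

**Lemma 5.1.** *For all $\eta,t_1>0$ there is $c>0$ such that $\Theta(t)\ge c|t|^{-\eta}$ for $|t|\ge t_1$.*

### 5.1. Proof of Proposition 2.1

Let $\eta=1/(4K)$ and $|t|\ge t_1$. With $C_1$ as in (2.4), define
$$\|\varphi\|_t=\max\Big(|\varphi|_\infty,\ \frac{[\varphi]}{2C_1|t|^\delta}\Big).$$
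By (2.4), the powers of $P_{it}$ are bounded for this norm, uniformly in $t$. Let $m=\lceil A\log(2+|t|)\rceil$, where $A$ is a large constant, and let $\|\varphi\|_t\le1$. Put
$$\Xi(\omega,y)=e^{it\rho_m(y)}\varphi(L_m\cdot y),\qquad\epsilon=1-\nu(|P_{it}^m\varphi|).$$

Write $P_{it}^m\varphi=\phi\,|P_{it}^m\varphi|$, with $\phi$ measurable and $|\phi|=1$. Since $|\Xi|\le1$,
$$\mathbb E|\Xi(\omega,y)-\phi(y)|^2\le2\epsilon.$$
We also have
$$\big|\Xi(\omega,y)-e^{itZ(\omega;y,y')}\Xi(\omega,y')\big|\le C|t|^\delta D_m(y,y')^\delta.$$
Together with (2.3), these two bounds give
$$\mathbb E\big|\phi(y)-e^{itZ(\omega;y,y')}\phi(y')\big|\le2\sqrt{2\epsilon}+C|t|^\delta\kappa^m.$$

The same inequality holds for $\omega'$, whatever the coupling. Hence $\Theta(t)\le4\sqrt{2\epsilon}+C|t|^\delta\kappa^m$. For $A$ large, Lemma 5.1 gives $\epsilon\ge c|t|^{-2\eta}$, with $c$ independent of $A$. Increasing $A$ if necessary, we obtain
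$$|P_{it}^{2m}\varphi|\le P_0^m|P_{it}^m\varphi|\le1-\epsilon+C|t|^\delta\kappa^m\le1-c'|t|^{-2\eta}.$$
By (2.4), we also have $[P_{it}^{2m}\varphi]\le\frac34\cdot2C_1|t|^\delta$. So, after decreasing $c'$, $\|P_{it}^{2m}\|_t\le1-c'|t|^{-2\eta}$.

Iterating and returning to the original norm, we get
$$\|P_{it}^n\|\le C|t|^\delta\exp\big(-c'|t|^{-2\eta}\lfloor n/2m\rfloor\big).$$
For $|t|\le n^K$, the right side is at most $Cn^K\exp(-c\sqrt n/\log n)$. $\square$

### 5.2. Proof of Lemma 5.1

**(1) The limit linear form.** There is a random unit vector $v(\omega)$ with the following properties:

- $Z(\omega;y,y')=\log|\langle v,y\rangle|-\log|\langle v,y'\rangle|$ almost surely;
- $v(\omega)$ is proportional to $L_n^{\mathsf T}v(\omega^{(n)})$, where $\omega^{(n)}=(g_{n+k})_{k\ge1}$;
- $\sup_{x\in\mathbb X}\mathbb P(|\langle v,x\rangle|\le u)\to0$ as $u\to0$.

In case (P), we have $|L_nx|=\langle L_n^{\mathsf T}\mathbf 1,x\rangle$ with $\mathbf 1=(1,\dots,1)$. By (2.3), applied to the basis vectors $\mathbf e_i$, the ratios of the coordinates of $L_n^{\mathsf T}\mathbf 1$ converge to positive limits. We take for $v$ the limiting direction, which has positive coordinates.

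In case (I), we use the following classical facts [3, Chapter III]. Almost surely, $|L_nx|/\|L_n\|\to|\langle v,x\rangle|$ for all $x$, for some random unit vector $v$. Both $\nu$ and the law of $v$ give zero mass to every hyperplane. The first two properties follow at once, and the third by compactness.

The support of $\nu$ in the projective space is invariant under $\Gamma_\mu$. By the second property, the support of the law of $\mathbb Rv$ is invariant under the transposed semigroup.

**(2) A bilinear form.** Let $\mathcal W\subset\Lambda^2\mathbb R^d$ be spanned by the $y\wedge y'$ with $y,y'$ in the first support. Define $\mathcal W^*$ in the same way from the second support. For a matrix $g$, let $|g|_*$ be the norm of the bilinear form $\langle\,\cdot\,,\Lambda^2g\,\cdot\,\rangle$ on $\mathcal W^*\times\mathcal W$, and put
$$s(g)=|g|_*/\|g\|^2.$$

We claim that $s(\mathrm{Id})>0$. In case (I), this holds because $\mathcal W=\mathcal W^*=\Lambda^2\mathbb R^d$. In case (P), choose positive vectors $y$ and $v$ in the two supports, and suppose that $s(\mathrm{Id})=0$. Then $\langle v\wedge g^{\mathsf T}v,\ y\wedge g'y\rangle=0$ for all $g,g'\in\Gamma_\mu$. This says that $\pi(g)=\langle v,gy\rangle/\langle v,y\rangle$ is multiplicative on $\Gamma_\mu$. Since $v$ and $y$ are positive, $\pi(g)=\pi(g^n)^{1/n}\to r(g)$. So $r$ is multiplicative on $\Gamma_\mu$, contrary to (P).

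Now let $v,v'$ be copies of $v(\omega)$ and let $y,y'$ have law $\nu$, all four being independent. Put
$$\mathcal J(g)=\langle v\wedge v',\ gy\wedge gy'\rangle=\langle v,gy\rangle\langle v',gy'\rangle-\langle v,gy'\rangle\langle v',gy\rangle.$$
We have $|\mathcal J(g)|\le C|g|_*$. On the other hand, the $L^2$ norm of the value at $(v\wedge v',y\wedge y')$ is a norm on the finite-dimensional space of bilinear forms on $\mathcal W^*\times\mathcal W$. So $\mathbb E\mathcal J(g)^2\ge c|g|_*^2$. Consequently there is $c_1>0$ such that, for every $g$,
$$\mathbb P\big(|\mathcal J(g)|\ge c_1|g|_*\big)\ge c_1.\tag{5.1}$$

**(3) A stopping time.** Let $c_3>0$ be a small constant, chosen below. For large $|t|$, put
$$T=\min\{n\ge1:s(L_n)\le c_3/|t|\}.$$
We have $s(L_n)\le C\max_{i,j}\mathbf d(L_n\cdot\mathbf e_i,L_n\cdot\mathbf e_j)$. By (2.2), $T$ is almost surely finite, and there is $A'$ such that $\mathbb P(T\le A'\log|t|)\to1$ as $|t|\to\infty$.

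For $g\in\Gamma_\mu$, the map $\Lambda^2g^{\mathsf T}$ is a bijection of $\mathcal W^*$. Therefore
$$s(gg')\ge c\,(\|g\|\|g^{-1}\|)^{-2}s(g').$$
Since $\log(\|g_1\|\|g_1^{-1}\|)$ is integrable, $\max_{n\le k}\log(\|g_n\|\|g_n^{-1}\|)=o(k)$ almost surely. Moreover $s(L_{T-1})>c_3/|t|$ for large $|t|$, because $s(\mathrm{Id})>0$. Hence
$$\mathbb P\big(|t|^{-1-\eta}\le s(L_T)\le c_3|t|^{-1}\big)\to1\qquad\text{as }|t|\to\infty.\tag{5.2}$$

**(4) The coupling.** Let $\omega'$ agree with $\omega$ up to time $T$ and continue with an independent copy. By the strong Markov property, $\omega'$ has law $\mu^{\otimes\mathbb N}$. Moreover $v=v(\omega^{(T)})$ and $v'=v(\omega'^{(T)})$ are copies of $v(\omega)$, and $L_T,v,v',y,y'$ are independent. By step (1),
$$Z(\omega;y,y')-Z(\omega';y,y')=\log|1+\Lambda|,\qquad\Lambda=\frac{\mathcal J(L_T)}{\langle v,L_Ty'\rangle\langle v',L_Ty\rangle}.$$

The denominator is at most $C\|L_T\|^2$ in modulus. For a lower bound, note that
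$$\|L_T\|\le C\max_i|L_T\mathbf e_i|\le C|L_Ty|\exp\big(\max_iD_0(y,\mathbf e_i)\big),$$
and likewise for $y'$. Combine this with the third property in step (1). We obtain $c_2>0$, independent of $t$ and $c_3$, such that the denominator is at least $c_2\|L_T\|^2$ in modulus with probability at least $1-c_1/4$.

By (5.1) and (5.2), for large $|t|$ we have, with probability at least $c_1/2$,
$$c|t|^{-1-\eta}\le|\Lambda|\le\frac{Cc_3}{c_2|t|}.$$
Choose $c_3$ so that $Cc_3/c_2\le1/2$. On this event the real number $t\log|1+\Lambda|$ has modulus between $c|t|^{-\eta}$ and $1$. Thus $\Theta(t)\ge c|t|^{-\eta}$ for large $|t|$.

Finally, $\Theta(jt)\le j\Theta(t)$ for every integer $j\ge1$. Taking a fixed large $j$ extends the bound to all $|t|\ge t_1$. $\square$
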